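# The Price of Greed in Teaching Memoryless Randomized Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a short-sighted teacher can lose when teaching a memoryless randomized learner without feedback.

First, the worst ratio between greedy and optimal teaching time, over classes with at most $N$ concepts, is shown to be $N/2^{\Theta(\sqrt{\log N})}$. The previous lower bound was logarithmic. Second, the worst greedy teaching time is determined for targets that are easy to teach. If the optimal time is at most $(\ln N)^{\alpha}$ with $\alpha>1$, it is $N^{1-1/\alpha+o(1)}$. Finally, teachers planning $\ell$ rounds at a time are studied. Their worst ratio is $\Theta(\sqrt{N/\ell})$ for all $2\le \ell\le N$.

## 1 Introduction

In algorithmic teaching, examples are selected so that a learner arrives at a target concept quickly. For consistent learners that remember everything, Shinohara and Miyano [12] and Goldman and Kearns [8] measure the effort by the *teaching dimension*. Teaching is then a set cover problem, and choosing examples greedily loses only a logarithmic factor.

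Balbach and Zeugmann [2] introduced randomized learners in order to study memory, feedback, and the order of examples (see also [4, 5]). In [3] they considered the *memoryless* learner *without feedback*. It keeps its hypothesis until an example refutes it, and then guesses among the concepts consistent with that one example. They proved that determining the optimal teaching time is $\mathcal{NP}$-hard. As a heuristic they proposed the *greedy teacher*, which always maximizes the chance of success in the next round. For classes with $N$ concepts, their proofs show that it needs $O(N^2)$ rounds in expectation [3, Lemma 4], and that it can exceed the optimum by a factor of $\Omega(\log N)$ [3, Fact 18]. We know of no later improvement of either bound.

Greedy teachers have been analyzed in other models. Singla *et al.* [13] and Chen *et al.* [6] give guarantees for learners whose guesses depend on all past examples. Wang *et al.* [14] prove a square-root lower bound for a constrained teacher of an active learner. Compton *et al.* [7] give lower bounds for greedy constructions of teaching sets. These results do not apply here, since a memoryless learner may return to a refuted hypothesis. Rafferty *et al.* [10] study planning with a short horizon experimentally, for memoryless learners among others.

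We therefore ask how much greed can cost, and how much of this cost is removed by looking ahead. Let $R_\ell(N)$ be the worst ratio to the optimum for teachers that plan $\ell$ rounds at a time, so that $\ell=1$ is the greedy case. We prove

$$R_1(N)=N/2^{\Theta(\sqrt{\log N})},\qquad R_\ell(N)=\Theta\bigl(\sqrt{N/\ell}\,\bigr)\quad\text{for } 2\le\ell\le N .$$

Thus the greedy ratio grows faster than $N^{1-\varepsilon}$ for every $\varepsilon>0$, but more slowly than $N/(\log N)^C$ for every $C$. Planning two rounds reduces it to the order $\sqrt N$. All bounds hold however ties are broken.

The greedy teacher turns out to be governed by the least number $k$ of concepts consistent with a single example. In Sect. 3 we bound its teaching time by $O(k\log k)\cdot N^p\prod_{j=3}^k(1-j^{-p})^{-1}$ for every $p\in(0,1)$. In Sect. 4 we construct hard classes. Together they give the ratio above, the trade-off stated in the abstract, and the exact order $(\log N)^{k-2}$ for each fixed $k$. The example in [3] belongs to the case $k=3$. Lookahead is treated in Sect. 5.

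## 2 Preliminaries

### 2.1 Notations

Let $\mathcal C$ be a concept class over a finite instance space $X$, with $2\le|\mathcal C|\le N$, and let $c^*\in\mathcal C$ be the target. All examples are labeled according to $c^*$. We write $\mathcal C(z_1,\dots,z_t)$ for the set of concepts consistent with $z_1,\dots,z_t$. An example $z$ *refutes* the concepts in $K(z)=\mathcal C\setminus\mathcal C(z)$.

A *teaching set* is a set of examples that together refute all concepts other than $c^*$. Throughout, $d$ is the least size of a teaching set, and $k=\min_z|\mathcal C(z)|$.

We specify classes by listing the sets $K(z)$. There is one instance for each listed set, $c^*=X$, and a concept contains an instance iff it is not in the corresponding set.

### 2.2 The Teaching Model

We use the model of [3]. The learner starts with a special hypothesis *init*, which every example refutes. If an example $z$ refutes the current hypothesis, the learner draws a new one uniformly from $\mathcal C(z)$. Otherwise it keeps its hypothesis. A *teacher* $T$ is an infinite sequence $z_1,z_2,\dots$ of examples.

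Let $\delta_t$ be the distribution of the hypothesis after round $t$. We call $\delta_t(h)$ the *mass* of $h$, and we put $q_t=1-\delta_t(c^*)$. The *teaching time* of $T$ is the expected time to reach $c^*$, that is, $E_T=\sum_{t\ge0}q_t$. The optimal teaching time is $E=\inf_T E_T$. This infimum is attained [3, Sect. 3].

Let $m_t$ be the probability that the hypothesis is refuted in round $t$. We call $a_t=m_t/|\mathcal C(z_t)|$ the *score* of $z_t$ in that round. Round $t$ sets the mass of each concept in $K(z_t)$ to zero and adds $a_t$ to the mass of every other concept. Hence

$$\delta_t(h)=\sum_{s\le t:\ h\in\mathcal C(z_s,\dots,z_t)}a_s\qquad(h\in\mathcal C).\tag{1}$$

So $c^*$ has the largest mass among the concepts. Moreover, as long as a concept is not refuted, it gains exactly as much mass as $c^*$.

**Definition 1.** *Divide the rounds into consecutive blocks of length $\ell$. A teacher is* $\ell$-greedy *iff the examples of each block, given the earlier ones, minimize the sum of the $q_t$ over that block. We let $R_\ell(N)$ be the supremum of $E_T/E$ over all classes with at most $N$ concepts, all targets, and all $\ell$-greedy teachers $T$.*

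The 1-greedy teachers are those that always choose an example of maximum score. These are the *greedy* teachers of [3], with arbitrary tie-breaking. If $k=1$, every $\ell$-greedy teacher succeeds in round 1. So we assume $k\ge2$ from now on.

**Lemma 2.** *Every teacher satisfies $q_t\ge(1-1/k)q_{t-1}$ and*

$$E_T=1+\sum_{s\ge1}a_s\sum_{t\ge s}\bigl(|\mathcal C(z_s,\dots,z_t)|-1\bigr).\tag{2}$$

*Moreover, $d\le k\le E$ and $E\ge d^2/4$. Every greedy teacher satisfies $a_t\ge q_{t-1}/(dN)$, and thus $E_T\le dN$.*

*Proof.* We have $q_{t-1}-q_t=a_t\le q_{t-1}/k$. This gives the first inequality and $E\ge k$. Summing (1) over $h\ne c^*$ and $t\ge1$ gives (2).

Any $j$ examples can be completed to a teaching set by adding one example for each remaining wrong concept. So they leave at least $d-j$ wrong concepts, and $j=1$ yields $d\le k$. If $E_T<\infty$, then $\sum_s a_s=1$, and (2) gives $E_T\ge1+\binom d2\ge d^2/4$.

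Finally, some member of a smallest teaching set refutes mass at least $q_{t-1}/d$. Its score is at least $q_{t-1}/(dN)$. ∎

## 3 An Upper Bound for Greedy Teachers

A greedy teacher is slow only if it has many rounds of small score. We limit their number by a potential function that pays for the $p$th powers of the scores.

Fix an example $z^*$ with $|\mathcal C(z^*)|=k$, and call $\mathcal C(z^*)$ the *core*. Fix $p\in(0,1)$ and let $\theta=1-p$. Define

$$V_j=\prod_{i=j+1}^{k}\frac1{1-i^{-p}}\quad(1\le j\le k),\qquad \beta_j=V_{j-1}-V_j=j^{-p}V_{j-1}\quad(2\le j\le k),$$

and $\beta_{k+1}=V_k=1$. Then $\sum_{j>i}\beta_j=V_i$. Since $V_j/V_{j-1}=1-j^{-p}\le(j-1)/j$,

$$jV_j\ \text{ is nonincreasing in } j.\tag{3}$$

Consider a distribution in which the core concepts have masses $x_1\ge\dots\ge x_k$. Let $o=1-\sum_i x_i$ be the mass outside the core, including that of *init*. Put $x_{k+1}=0$ and $g_i=x_i-x_{i+1}$ for $i\le k$. For $2\le j\le k+1$ let

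$$M_j=1-\sum_{i<j}(x_i-x_j)=o+\sum_{i=j}^k i\,g_i .$$

The potential is

$$\Phi=\sum_{j=2}^{k+1}\beta_jM_j^p .$$

**Lemma 3.** *Let $2\le r\le k$. Moving the whole mass $x_r$ outside the core increases neither $\Phi$ nor $M_2$.*

*Proof.* After re-sorting, $M_j$ is unchanged for $j<r$. For $r\le j\le k+1$ it becomes

$$M_j^{(r)}=o+\sum_{r\le i\le \min(j,k)}g_i+\sum_{j<i\le k}i\,g_i .$$

Clearly $M_2^{(2)}\le M_2$. It remains to show that

$$F_r=\sum_{j=r}^{k+1}\beta_j\Bigl(M_j^p-\bigl(M_j^{(r)}\bigr)^p\Bigr)\ge0 .$$

We prove this for all nonnegative reals $o,g_r,\dots,g_k$ by downward induction on $r$, starting from $F_{k+1}=0$. By continuity we may assume $o>0$.

If $g_r=0$, then $F_r=F_{r+1}\ge0$. It therefore suffices to show $\partial F_r/\partial g_r\ge0$. As $r\beta_r=r^\theta V_{r-1}$, this means

$$\sum_{j=r}^{k+1}\beta_j\bigl(M_j^{(r)}\bigr)^{-\theta}\le r^\theta V_{r-1}M_r^{-\theta}.\tag{4}$$

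By homogeneity we may restrict (4) to the simplex $M_r=1$. There the left side is finite and convex, so we only need to check the vertices.

At the vertex $o=1$ the left side is $V_{r-1}$. At the vertex $g_s=1/s$, where $r\le s\le k$, we have $M_j^{(r)}=1$ for $j<s$ and $M_j^{(r)}=1/s$ for $j\ge s$. The left side is then

$$V_{r-1}+V_{s-1}(s^\theta-1)\le V_{r-1}\Bigl(1+\frac{r-1}{s-1}(s^\theta-1)\Bigr)\le r^\theta V_{r-1},$$

by (3) and the concavity of $y\mapsto y^\theta$. ∎

Now fix a greedy teacher. Let $\Phi_t$ and $o_t$ be the values of $\Phi$ and $o$ after round $t$, and let $D_t=\Phi_{t-1}-\Phi_t$. Since $z^*$ is always available,

$$o_{t-1}\le ka_t.\tag{5}$$

We carry out round $t$ in two steps. First we move the masses of the refuted core concepts outside, one at a time. Lemma 3 applies because $c^*$ can be ranked first. Let $\tilde o_t$ be the resulting outside mass.

Second, each of the $w\ge1$ unrefuted core concepts receives $a_t$ from outside. This leaves $M_j$ unchanged for $j\le w$. For $j>w$ it lowers $M_j$ from $\tilde o_t$ to $o_t=\tilde o_t-wa_t$. Consequently $M_2$ never increases, and

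$$D_t\ge V_w\bigl(\tilde o_t^{\,p}-o_t^{\,p}\bigr)\ge0.\tag{6}$$

Call round $t$ *good* iff $\tilde o_t\le3ka_t$.

**Lemma 4.** *Among any $k$ consecutive rounds there is a good one. Every good round $t$ satisfies $(ka_t)^p\le 6\ln k\cdot D_t$.*

*Proof.* Suppose that $k$ consecutive rounds are not good. For each such round $s$, (5) gives $ka_{s+1}\ge o_s\ge\tilde o_s-ka_s>2ka_s$. So the scores more than double from round to round.

Only $k-1$ core concepts can be refuted. Hence the stretch contains a round $t$ such that every core concept refuted in round $t$ was already refuted earlier in the stretch. By (1) and the doubling, each of these concepts has mass at most $a_t$. Thus $\tilde o_t\le o_{t-1}+ka_t\le2ka_t$, a contradiction.

Now let $t$ be good. If $w=k$, then $\tilde o_t=o_{t-1}$, and (5) forces $\tilde o_t=ka_t$ and $o_t=0$. So (6) gives $D_t\ge(ka_t)^p$.

If $w<k$, then by (3)

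$$wV_w\ge(k-1)V_{k-1}=\frac{k-1}{1-k^{-p}}\ge\frac{k}{2p\ln k}.$$

By (6) and concavity,

$$D_t\ge V_w\cdot p\,wa_t\,\tilde o_t^{-\theta}\ge\frac{ka_t\,(3ka_t)^{-\theta}}{2\ln k}\ge\frac{(ka_t)^p}{6\ln k}.\qquad ∎$$

**Theorem 5.** *For every greedy teacher $T$ and every $p\in(0,1)$,*

$$E_T\le115\,k\ln k\cdot N^p\prod_{j=3}^k\frac1{1-j^{-p}} .$$

*Proof.* Assign each round $s$ to the first good round $t\ge s$. A good round is assigned at most $k$ rounds, and $q_{t-1}\ge(1-1/k)^{k-1}q_{s-1}\ge q_{s-1}/e$ for each of them. By Lemma 2 we also have $q_{t-1}\le dNa_t\le Nka_t$. So Lemma 4 yields

$$E_T\le ek\sum_{t\text{ good}}q_{t-1}^{\theta}(Nka_t)^p\le6e\,k\ln k\cdot N^p\sum_{t\ge1}q_{t-1}^\theta D_t .$$

Since $42e<115$, it remains to bound the last sum by $7V_2$.

Let $u_t$ be the value of $M_2$ after round $t$. The sequence $(u_t)$ is nonincreasing, and $u_0=1$. Since $u_t=q_t+x_2$, we have $q_t\le u_t\le2q_t$. Together with $q_t\ge q_{t-1}/2$, this gives $u_t\ge u_{t-1}/4$.

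Write $\Phi_t=\beta_2u_t^p+\Psi_t$, so that $\Psi_t\ge0$ and $\Psi_0=V_2$. Then

$$u_{t-1}^\theta(\Psi_{t-1}-\Psi_t)\le u_{t-1}^\theta\Psi_{t-1}-u_t^\theta\Psi_t$$

and

$$u_{t-1}^\theta(u_{t-1}^p-u_t^p)\le p\,(u_{t-1}/u_t)^\theta(u_{t-1}-u_t)\le4p\,(u_{t-1}-u_t).$$

Both right sides telescope. Since $\beta_2=V_2/(2^p-1)\le V_2/(p\ln2)$, we obtain

$$\sum_tq_{t-1}^\theta D_t\le\sum_tu_{t-1}^\theta D_t\le V_2+4p\beta_2\le7V_2.\qquad ∎$$

*Remark.* The product $\prod_{j\ge2}(1-j^{-s})^{-1}$ is the Dirichlet series counting unordered factorizations of integers (cf. Oppenheim [9]). Counting terms through a sum of powers and then optimizing the exponent is known as Rankin's trick [11].

## 4 Hard Classes for Greedy Teachers

In [3, Fact 18] the greedy teacher postpones a necessary example because that example is consistent with too many concepts. We nest this obstacle over many levels. As in [3], extra examples serve to make all concepts distinct.

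Let $L,\tau,k_1,\dots,k_L$ be positive integers. Put $n_j=2+k_1+\dots+k_j$ and $k=n_L$. Define

$$P_L=4k,\qquad P_{j-1}=(5n_j)^\tau P_j\quad(1\le j\le L).$$

Downward induction on $i$ gives

$$\sum_{j>i}k_jP_j\le P_i/5.\tag{7}$$

The core consists of $c^*$, a concept $h_0$, and disjoint *levels* $H_1,\dots,H_L$ with $|H_j|=k_j$. In addition there are $P_0-1$ *dummy* concepts. The examples are as follows.

- The example $z^*$ refutes exactly the dummies, so $|\mathcal C(z^*)|=k$.
- The example $z^\circ$ refutes exactly the core concepts other than $c^*$, so $|\mathcal C(z^\circ)|=P_0$.
- For $h\in H_j$, the example $z_h$ refutes $h$, no other core concept, and so many dummies that $|\mathcal C(z_h)|=P_j$.
- For each dummy there is an example refuting only this dummy.

Every example other than $z^*$ is consistent with at least $4k$ concepts. Hence $k$ has the meaning given in Sect. 2.1.

**Lemma 6.** *This class has at most $8k\prod_j(5n_j)^\tau$ concepts, and it has $d=2$ and $E\le2k$. Every greedy teacher satisfies $E_T\ge\tau^L\prod_jk_j$.*

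*Proof.* The size is $k+P_0-1\le2P_0$. The set $\{z^*,z^\circ\}$ is a teaching set. If these two examples alternate, a wrong hypothesis is refuted in every round. Each $z^*$ then succeeds with probability $1/k$, so $E\le2k$.

Fix a greedy teacher. It starts with $z^*$. Its teaching time is finite, so it eventually gives $z^\circ$, the only example refuting $h_0$. We follow it up to this point.

Call a state *clean* iff all mass lies in the core. Every $z^*$ produces a clean state. In a clean state only $z^\circ$ and the examples $z_h$ can have positive score.

*Claim 1. If $z_h$ is given in a clean state, the next example is $z^*$.*

Let $m$ be the mass of $h$, and let $\lambda\le m/(4k)$ be the score of $z_h$. Afterwards the dummies have mass $m-(k-1)\lambda\ge3m/4$. So $z^*$ has score at least $3m/(4k)$. Every other example had score at most $\lambda$, and the mass it refutes has grown by at most $m$. Its new score is thus at most $\lambda+m/(4k)\le m/(2k)$. This proves Claim 1.

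After round 1 the teacher therefore makes *moves* $(z_h,z^*)$. Such a move has *level* $j$ if $h\in H_j$. Its *score* is the score $\lambda$ of $z_h$, and its *mass* is the refuted mass $\lambda P_j$. We regard the first $z^\circ$ as a final move, of level 0. By greediness,

$$\text{just before a move of score }\lambda,\text{ each concept in }H_i\text{ has mass at most }\lambda P_i.\tag{8}$$

*Claim 2. Consider a move of level $j\ge1$ with score $\lambda$ and mass $m$, and let $j\le i\le L$. Let $\lambda'$ be the score of the next move of level at most $i$. Let $\Delta$ be the gain of $c^*$ between the beginnings of the two moves. Then $\lambda'\le\lambda+\Delta/P_i$ and $m/(2n_i)\le\Delta\le m$.*

No concept gains more than $\Delta$ between the two moments. This gives the bound on $\lambda'$ if the later move has positive level. If it has level 0, then $\lambda'\le\lambda$, since the score of $z^\circ$ in a clean state is $q_t/P_0$, which does not increase.

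Let $h$ be the core concept refuted by the earlier move. Its mass changes from $m$ to $\Delta-\lambda$. The other $n_i-1$ concepts in $\{c^*,h_0\}\cup H_1\cup\dots\cup H_i$ gain $\Delta$ each. Let $S$ and $S'$ be the total mass of $H_{i+1}\cup\dots\cup H_L$ at the two moments. Both states are clean, so

$$n_i\Delta=m+\lambda+S-S'.$$

By (7) and (8), $S\le\lambda P_i/5\le m/5$ and $S'\le\lambda'P_i/5\le(m+\Delta)/5$. Hence $n_i\Delta\le3m$ and $(5n_i+1)\Delta\ge4m$. As $n_i\ge3$, Claim 2 follows.

For $i=j$, Claim 2 gives

$$\lambda'\le2\lambda\qquad\text{and}\qquad\Delta-\lambda\ge m/(4n_j).\tag{9}$$

The second inequality says that $h$ has regained a fraction $1/(4n_j)$ of its mass when the next move of level at most $j$ begins.

For $j\ge1$, a *$j$-phase* extends from a move of level $j$ to the beginning of the next move of level at most $j$. The only *$0$-phase* extends from round 1 to the beginning of the final move.

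*Claim 3. Let $0\le j<L$. In every $j$-phase, each $h'\in H_{j+1}$ is refuted at least $\tau$ times.*

Put $n=n_{j+1}$. Let $m$ be the mass of the move opening the phase, with $m=1$ if $j=0$.

When the first subsequent move of level at most $j+1$ begins, $h'$ has mass at least $m/(2n)$. For $j\ge1$ this follows from Claim 2. For $j=0$ that move has score at most $1/P_1$. By (7) and (8), the $n$ concepts in $\{c^*,h_0\}\cup H_1$ then have total mass at least $4/5$, and their masses are equal.

Suppose that $h'$ is refuted $\nu$ times in the phase. By (9), it ends the phase with mass at least $(4n)^{-\nu}m/(2n)$. The move following the phase has score at most $2m/P_j$. This holds by (9) if $j\ge1$, and trivially if $j=0$. So (8) yields

$$(4n)^{-\nu}\frac m{2n}\le\frac{2mP_{j+1}}{P_j}=\frac{2m}{(5n)^\tau}.$$

Hence $(4n)^{\nu+1}\ge(5n)^\tau$, which implies $\nu\ge\tau$. This proves Claim 3.

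Distinct $j$-phases are disjoint. By induction, at least $\tau^L\prod_jk_j$ moves of level $L$ precede the final move, and each takes two rounds. During all this time $h_0$ has the same mass as $c^*$, so $q_t\ge1/2$. ∎

We can now prove our main result.

**Theorem 7.** *We have $R_1(N)=N/2^{\Theta(\sqrt{\log N})}$. More precisely,*

$$R_1(N)=\Omega\bigl(Ne^{-8\sqrt{\ln N}}\bigr)\qquad\text{and}\qquad R_1(N)=O\bigl(Ne^{-\frac13\sqrt{\ln N}}\bigr).$$

*The lower bound holds already for targets of teaching dimension 2.*

*Proof.* Let $N$ be large and $\Lambda=\sqrt{\ln N}$. We begin with the upper bound. If $\ln k\ge2\Lambda/3$, then Lemma 2 gives

$$\frac{E_T}E\le\frac{dN}E\le\frac{2N}{\sqrt E}\le\frac{2N}{\sqrt k}\le2Ne^{-\Lambda/3}.$$

Otherwise choose $\theta=3/(2\Lambda)$. Then $p\ge3/4$ and $k^\theta\le e$, so

$$\ln V_2\le\sum_{j=3}^kj^{\theta-1}+O(1)\le\frac{k^\theta-1}\theta+O(1)\le1.15\Lambda+O(1).$$

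Also $N^p=Ne^{-1.5\Lambda}$. Theorem 5 and $E\ge k$ now give $E_T/E=O(\Lambda Ne^{-0.35\Lambda})$.

For the lower bound, apply Lemma 6 with $\tau=1$ and $k_j=2^j$, so that $n_j=2^{j+1}$. The class has at most $N_L=16\cdot20^L\cdot2^{L(L+1)/2}$ concepts, and

$$\frac{E_T}E\ge\frac{2^{L(L+1)/2}}{2^{L+2}}=\frac{N_L}{64\cdot40^L}.$$

Take the largest $L$ with $N_L\le N$. Then $N<N_{L+1}=40\cdot2^LN_L$ and $L\le\sqrt{2\log_2N}$. So the ratio is at least $N/(2560\cdot80^L)$, and $80^L\le e^{8\Lambda}$. ∎

The same two bounds determine how slow a greedy teacher can be on easy targets.

**Theorem 8.** *Consider classes with at most $N$ concepts, where $N\to\infty$.*

1. *For fixed $k\ge2$, the worst teaching time of a greedy teacher is $\Theta((\log N)^{k-2})$.*
2. *For fixed $\alpha>1$, the worst teaching time of a greedy teacher on targets with $E\le(\ln N)^\alpha$ is $N^{1-1/\alpha+o(1)}$.*

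*Proof.* (1) Use Theorem 5 with $p=1/\ln N$. Then $N^p=e$, and $1-j^{-p}\ge1-e^{-p}\ge p/2$ for $j\ge3$. This gives the upper bound.

The lower bound is trivial for $k=2$. For $k\ge3$, use Lemma 6 with $L=k-2$, all $k_j=1$, and $\tau=\lfloor\ln(N/(8k))/(L\ln(5k))\rfloor$.

(2) Fix any $p$ with $1-1/\alpha<p<1$. Since $k\le E\le(\ln N)^\alpha$, we have $\ln V_2=O(k^{1-p})=o(\ln N)$. Theorem 5 gives $E_T\le N^{p+o(1)}$, and the upper bound follows.

For the lower bound put $\kappa=(\ln N)^\alpha/2$. Use Lemma 6 with

$$\tau=1,\qquad L=\lfloor\ln N/\ln(8\kappa)\rfloor-1,\qquad k_j=\lfloor(\kappa-2)/L\rfloor .$$

Then $k\le\kappa$. So $E\le(\ln N)^\alpha$, and the class has at most $(8\kappa)^{L+1}\le N$ concepts. Moreover, $k_j=(\ln N)^{\alpha-1+o(1)}$ and $L=(1+o(1))\ln N/(\alpha\ln\ln N)$. Thus $E_T\ge k_1^L=N^{1-1/\alpha+o(1)}$. ∎

## 5 Teachers with Lookahead

In Sect. 4 the teacher undervalues $z^\circ$ because its benefit appears only one round later. We now show that a block length of two already limits such mistakes, for every class.

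For a finite example sequence $\mathbf z$, let $\sigma(\mathbf z)$ be the probability that a learner started in *init* is in $c^*$ after receiving $\mathbf z$. From any round in which its hypothesis is refuted, a learner behaves as if it had entered that round in *init*. We need the fact that prepending examples never hurts.

**Lemma 9.** *For all finite sequences $\mathbf y,\mathbf z$ we have $\sigma(\mathbf z)\le\sigma(\mathbf y\mathbf z)$ and $\sigma(\mathbf z)\le1/|\mathcal C(\mathbf z)|$.*

*Proof.* By (1), every concept in $\mathcal C(\mathbf z)$ ends with mass $\sigma(\mathbf z)$. This gives the second bound.

For $\mathbf z=(z_1,\dots,z_n)$, let $W$ be the upper triangular matrix with $W_{st}=|\mathcal C(z_s,\dots,z_t)|$ for $s\le t$. Summing (1) over all concepts gives $(a_1,\dots,a_n)W=(1,\dots,1)$. So $\sigma(\mathbf z)=\sum_sa_s$ is the sum of all entries of $W^{-1}$.

Reversing $\mathbf z$ transposes $W$ and reverses the order of its rows and columns. Hence $\sigma$ is invariant under reversal. Appending examples cannot decrease $\sigma$, so neither can prepending them. ∎

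### 5.1 The Upper Bound

**Lemma 10.** *For $2\le\ell\le N$, every $\ell$-greedy teacher satisfies*

$$E_T/E\le\min\{41+120\,d/\ell,\ 20N/d\}.$$

*Proof.* Call $B<\ell$ *achievable* iff, for every initial distribution on wrong hypotheses (including *init*), there are $\ell$ examples whose $\ell$ failure probabilities sum to at most $B$.

Suppose an $\ell$-greedy teacher enters a block with failure probability $q$. The block then contributes at most $qB$ to $E_T$. As $(q_t)$ is nonincreasing, the block ends with failure probability at most $qB/\ell$. Therefore

$$E_T\le1+\frac{\ell B}{\ell-B}\le1+\frac{\ell^2}{\ell-B}.\tag{10}$$

By the proof of Lemma 2, $t\le\ell$ greedy rounds succeed with probability at least $1-(1-1/(dN))^t\ge t/(2dN)$. So $B=\ell-\ell^2/(4dN)$ is achievable, and $E_T\le5dN$. With $E\ge d^2/4$ we get the second bound.

For the first bound, let $y_1,y_2,\dots$ be an optimal teacher, with failure probabilities $q_t^*$. A learner that is wrong after round $t$ needs at least $E$ more rounds in expectation, since its next refutation restarts it. Thus $E\ge\sum_{s<t}q_s^*+q_t^*E\ge(t+E)q_t^*$, that is,

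$$1-q_t^*\ge t/(t+E).$$

Let $n=\min\{d,\lfloor\ell/2\rfloor\}$. Choose $n$ members of a smallest teaching set that together refute the initial hypothesis with probability at least $n/d$. Give them, followed by $y_1,\dots,y_{\ell-n}$. By Lemma 9, a learner refuted in the first $n$ rounds fails after round $n+t$ with probability at most $q_t^*$.

If $\ell\ge4E$, then $n=d$, and $B=d+E\le2E\le\ell/2$ is achievable. So (10) gives $E_T\le1+4E$.

If $\ell<4E$, the success probabilities in this block sum to at least

$$\frac nd\sum_{t=1}^{\ell-n}\frac t{t+E}\ge\frac nd\cdot\frac{\ell^2}{40E}.$$

So (10) gives $E_T\le1+40Ed/n$. Finally, $d/n\le\max\{1,3d/\ell\}$ because $\ell\ge2$. ∎

### 5.2 The Lower Bound

The next class makes a short-sighted teacher refute large groups of concepts too often and isolated concepts too rarely. The idea is related to the square-root rule for broadcast schedules (Ammar and Wong [1]), by which frequencies should follow the square roots of the demands.

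Let $\rho\ge20$ be an integer, and put $G=\ell\rho^2$. The class consists of $c^*$, of $\ell\rho$ *single* concepts, and of $4\ell$ disjoint *groups* with $\rho^2$ *members* each. It has at most $5G$ concepts. For each group there is an example refuting exactly this group. For each concept other than $c^*$ there is an example refuting only this concept.

**Lemma 11.** *This class has $E\le35\,\ell^2\rho^2$. Every $\ell$-greedy teacher satisfies $E_T\ge\ell^2\rho^3/20000$.*

*Proof.* Consider the teacher that cycles through the singles in odd rounds and through the groups in even rounds. By (2), its teaching time is at most $1+\ell\rho\cdot2\ell\rho+4G\cdot8\ell\le35\ell^2\rho^2$.

Now fix an $\ell$-greedy teacher, and put $\eta=1/(\ell\rho)$. Let $U_b$ be the set of concepts not refuted in block $b$. Let $\Delta_b$ be the gain of $c^*$ in this block, and let $Y_b$ be the total mass of all group members at its end. A block refutes at most $G$ concepts, so $U_b$ contains at least $3G$ members. Hence

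$$3G\Delta_b\le Y_b\le1,\qquad\text{and in particular }\Delta_b\le\eta.\tag{11}$$

*Claim 1. For every round $t$ of a block $b\ge2$ and every example $z$, we have $\delta_{t-1}(K(z)\cap U_b)\le2m_t$.*

Replace $z_t$ by $z$. Fix a round $t'\ge t$ of the block. We compare the probabilities of being in $c^*$ after round $t'$, conditional on the hypothesis $h$ held before round $t$.

- If $h\in K(z_t)$, the probability drops by at most $\sigma(z_t,\dots,z_{t'})\le1/(3G)$.
- If $h\in K(z)\cap U_b$, it rises from 0 to at least $1/(5G)$.
- For any other $h\in K(z)$, it was 0 or $\sigma(z_i,\dots,z_{t'})$ for some $i>t$. It becomes $\sigma(z,z_{t+1},\dots,z_{t'})$, which is no smaller by Lemma 9.
- For all remaining $h$ it is unchanged.

If the claim failed, the replacement would thus strictly decrease every such $q_{t'}$. This contradicts Definition 1 and proves Claim 1.

Masses in $U_b$ do not decrease during block $b$. So summing Claim 1 over the groups shows that, for every round $t$ of a block $b\ge2$,

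$$\text{the members in }U_b\text{ enter block }b\text{ with total mass at most }8\ell m_t.\tag{12}$$

*Claim 2. No single ever has mass greater than $21\eta$.*

Suppose that a single $h$ does. Since its last refutation, or since the start, its mass has grown from 0 by at most $\eta$ per block. Let $t_0<t_1<t_2$ be the first block ends in this period at which its mass exceeds $14\eta$, $17\eta$, and $20\eta$, respectively. Then $c^*$ gains more than $2\eta$ in each of $(t_0,t_1]$ and $(t_1,t_2]$, and less than $7\eta$ in both together.

Claim 1, applied to the example refuting $h$, gives $m_t>7\eta$ for all $t\in(t_0,t_2]$. So no single is refuted twice in this interval, since the second refutation would have $m_t<7\eta$. Every single $h'$ therefore survives one of the two subintervals, whence $\delta_{t_1}(h')+\delta_{t_2}(h')>2\eta$. Summing over the $1/\eta$ singles gives a total above 2, which is impossible. This proves Claim 2.

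*Claim 3. If $b\ge1$ and block $b+1$ refutes a single, then $Y_{b+1}\le3717/\rho$.*

We first show $Y_b\le44G\Delta_b$. Some round $t$ of block $b$ has $a_t\le\Delta_b/\ell$, and hence $m_t\le5G\Delta_b/\ell$. By (12), the members in $U_b$ enter block $b$ with mass at most $40G\Delta_b$. For $b=1$ this holds trivially. The other members lose the mass they entered with, and each of the $4G$ members receives at most $\Delta_b$ during the block. So $Y_b\le44G\Delta_b$.

By Claim 2, block $b+1$ has a round with $m_t\le21\eta$. By (12), the members in $U_{b+1}$ enter that block with mass at most $168/\rho$. At least $2G$ of them also lie in $U_b$, and each of those has mass at least $\Delta_b$. Thus $2G\Delta_b\le168/\rho$, and $Y_b\le3696/\rho$.

The total mass of the members can increase only in a round that refutes a single, and then by at most $21\eta$. Hence $Y_{b+1}\le Y_b+21/\rho$. This proves Claim 3.

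Let $b_0\ge2$ be the first block after block 1 that refutes a single, with $b_0=\infty$ if there is none. In blocks $2,\dots,b_0-1$ all singles gain as much as $c^*$, so this gain is at most $\eta$. Block 1 contributes at most $\eta$ as well.

For $b\ge b_0$ we have $Y_b\le3717/\rho$, by Claim 3 and because blocks refuting no single do not increase this mass. So $\Delta_b\le1239/(G\rho)$ by (11).

Consequently, $c^*$ has mass at most $2\eta+1/4\le1/2$ throughout the first $\lfloor G\rho/5000\rfloor$ blocks. Since $G\rho\ge8000$, we obtain $E_T\ge\ell G\rho/20000$. ∎

**Theorem 12.** *We have $R_\ell(N)=\Theta(\sqrt{N/\ell})$, uniformly for $2\le\ell\le N$.*

*Proof.* In Lemma 10, use the first bound if $d\le\sqrt{N\ell}$ and the second otherwise. This gives $R_\ell(N)\le161\sqrt{N/\ell}$.

For the lower bound let $\rho=\lfloor\sqrt{N/(5\ell)}\rfloor$. If $\rho\ge20$, apply Lemma 11. Otherwise $N/\ell$ is bounded, and $R_\ell(N)\ge1$ suffices. ∎

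**Conclusion.** A greedy teacher can lose a factor $N/2^{\Theta(\sqrt{\log N})}$ on a memoryless learner, even when two examples identify the target. Planning $\ell\ge2$ rounds at a time reduces the worst loss to $\Theta(\sqrt{N/\ell})$. We have not determined the constant in the exponent of Theorem 7. Nor have we treated teachers that plan $\ell$ rounds ahead but revise the plan after every round.
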